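\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE \bf
A One-Period Proof of Stability for Event-Triggered\\ Extremum Seeking with Scalar Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short proof of the theorem of Rodrigues, Oliveira, Krsti\'c and Jiang on event-triggered extremum seeking for scalar quadratic maps. Over one dither period, the loop multiplies the estimation error by a constant smaller than one and adds a remainder that is bounded by the triangle inequality. Iterating this estimate gives boundedness and exponential practical convergence together. No change of variables, Lyapunov function, Gr\"onwall inequality or small-gain argument is needed. The theorem is recovered with its original hypotheses, frequency threshold and inter-event bound, and with a faster decay rate and a smaller residual set. The same estimate covers arbitrarily large initial errors when the thresholds and the dither period are small enough.
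\end{abstract}

\section{INTRODUCTION}

Extremum seeking (ES) optimizes an unknown map by adding a periodic dither to its input and correlating the output with that dither \cite{KW}. In event-triggered control, a new control value is transmitted only when the previous one has become too inaccurate \cite{T}. The two techniques were combined in \cite{ROHDK}, and in a hybrid systems framework in \cite{AP}, with stability obtained from averaging theorems.

Rodrigues, Oliveira, Krsti\'c and Jiang \cite{ROKJ} studied a trigger that has a positive offset and monitors the measured gradient estimate. For scalar quadratic maps they proved exponential practical stability and a minimum inter-event time, with explicit constants. Their proof follows the small-gain method of \cite{LJ}. It removes the oscillatory forcing by a change of variables, derives input-to-state stability (ISS) from a Lyapunov function and persistence of excitation, and then closes the loop through the gain of the trigger. Their multivariable paper \cite{ROKJ2} takes the same steps. We know of no other proof of the theorem.

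Here we integrate the closed-loop equation over one period and compare the result with the same integral at a frozen state. This device is classical in averaging. Aeyels and Peuteman \cite{AePe} deduced exponential stability of fast time-varying systems from a decrease at sampled times, and Wildhagen \emph{et al.} \cite{WMFE} described one period of ES as a gradient step. Closest to our argument is the time-delay approach to ES of Zhu and Fridman \cite{ZF} and Yang and Fridman \cite{YF}, developed for continuously updated loops. As in \cite{YF}, we bound the freezing error by the speed of the state on a ball and then check that the ball is never left. In \cite{YF} the integrated equation is treated as a neutral delay system, through a state transformation and variation of constants. We iterate it directly. The contributions are:
\begin{itemize}
\item a proof of \cite[Theorem~1]{ROKJ} at full strength that uses only elementary calculus and no cited result;
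\item a convergence estimate that holds on a ball of any radius, without the small-gain condition.
\end{itemize}
The scheme and Theorem~\ref{thm:main} are due to \cite{ROKJ}. The inter-event bound is obtained as it is there, from the growth rate of the sampling error.

\textit{Notation:} $\lfloor\cdot\rfloor$ is the integer part, and $\partial_t$, $\partial_x$ are partial derivatives. Events are indexed by $j=0,1,2,\ldots$

\section{PROBLEM STATEMENT}

The input $\theta(t)\in\R$ and the measured output $y(t)\in\R$ are related by
\begin{align}
y(t)=Q(\theta(t))=Q^{\ast}+\frac{H^{\ast}}{2}\left(\theta(t)-\theta^{\ast}\right)^{2}. \label{eq:map}
\end{align}

\begin{assumption}\label{ass:map}
The curvature $H^{\ast}$ is nonzero. Its sign is the only information on (\ref{eq:map}) available to the controller.
\end{assumption}

The goal is to bring $\theta(t)$ close to $\theta^{\ast}$. We set $h:=|H^{\ast}|$.

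\section{EVENT-TRIGGERED EXTREMUM SEEKING}

\subsection{Probing and Gradient Estimate}

Let $S(t)=a\sin(\omega t)$, with $a,\omega>0$ and period $T:=2\pi/\omega$. The input is $\theta=\hat{\theta}+S$, where $\hat{\theta}$ estimates $\theta^{\ast}$ with error $\tilde{\theta}:=\hat{\theta}-\theta^{\ast}$. The gradient estimate is $\hat{G}(t):=S(t)y(t)=G(t,\tilde{\theta}(t))$, where
\begin{align}
G(t,x):=S(t)\,Q\left(\theta^{\ast}+x+S(t)\right). \label{eq:G}
\end{align}
For a radius $R>0$, define
\begin{align}
\bar{y}:=|Q^{\ast}|+\frac{h}{2}(R+a)^{2},\quad B:=a\bar{y},\quad \Lambda:=ah(R+a). \label{eq:B}
\end{align}

\begin{lemma}\label{lem:G}
For all times $s,t$ and all $|x|\leq R$,
\begin{gather}
\int_{s}^{s+T}G(\tau,x)\,d\tau=\frac{a^{2}H^{\ast}T}{2}\,x, \label{eq:mean}\\
|G|\leq B,\quad |\partial_xG|\leq\Lambda,\quad |\partial_tG|\leq a\omega(\bar{y}+\Lambda). \label{eq:bounds}
\end{gather}
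\end{lemma}

\textit{Proof:} We have $G=Q(\theta^{\ast}+x)S+H^{\ast}xS^{2}+\frac{1}{2}H^{\ast}S^{3}$, and the means of $S$, $S^{2}$, $S^{3}$ are $0$, $a^{2}/2$, $0$. This gives (\ref{eq:mean}). At the point $\theta^{\ast}+x+S$ we have $|Q|\leq\bar{y}$ and $|Q'|\leq h(R+a)$. Since $G=SQ$, $\partial_xG=SQ'$ and $\partial_tG=\dot{S}\,(Q+SQ')$, (\ref{eq:bounds}) follows. \hfill $\blacksquare$

\subsection{Sample-and-Hold Law and Triggering Rule}

Choose a gain $k$ with $\sgn(k)=-\sgn(H^{\ast})$ and let $\bar{k}:=|k|$. Between the events $t_j$ and $t_{j+1}$, the estimate $\hat{\theta}$ integrates the held value $k\hat{G}(t_j)$. With the sampling error $e(t):=\hat{G}(t_j)-\hat{G}(t)$, the closed loop on $[t_j,t_{j+1})$ is
\begin{align}
\dot{\tilde{\theta}}(t)=k\hat{G}(t_j)=k\,G(t,\tilde{\theta}(t))+k\,e(t). \label{eq:loop}
\end{align}

\begin{definition}[Trigger of \cite{ROKJ}]\label{def:trigger}
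For $\sigma,\varepsilon>0$, set $t_0=0$ and, with $\inf\emptyset=+\infty$,
\begin{align}
t_{j+1}:=\inf\left\{t>t_j:\ |e(t)|>\sigma|\hat{G}(t)|+\varepsilon\right\}. \label{eq:trigger}
\end{align}
\end{definition}

While a value is held, $e$ is continuous and starts from zero, so $t_{j+1}>t_j$. Hence $\tilde{\theta}$ is uniquely defined, continuous and piecewise affine on $[0,t_{\infty})$, where $t_{\infty}:=\sup_j t_j$. On this interval $|e|\leq\sigma|\hat{G}|+\varepsilon$.

\section{MAIN RESULTS}

Let $\lambda:=a^{2}h$. The decay rate and the residual radius will be $b:=\bar{k}\lambda/2$ and
\begin{align}
r&:=\frac{\bar{k}}{b}\left(\sigma B+\varepsilon+\frac{\Lambda\bar{k}BT}{2}\right) \label{eq:r}\\
&\phantom{:}=\frac{2(\sigma B+\varepsilon)}{\lambda}+\left(1+\frac{R}{a}\right)\bar{k}BT. \label{eq:r2}
\end{align}

\subsection{Contraction over One Period}

\begin{lemma}\label{lem:main}
Let $R>0$ be arbitrary, and suppose that $bT<1$ and $|\tilde{\theta}(0)|+r<R$. Then $t_{\infty}=+\infty$ and, for all $t\geq0$,
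\begin{align}
|\tilde{\theta}(t)|\leq(1-bT)^{\lfloor t/T\rfloor}\,|\tilde{\theta}(0)|+r<R. \label{eq:decay}
\end{align}
Consecutive events are separated by at least
\begin{align}
\tau^{\ast}:=\frac{\varepsilon}{L_e},\quad L_e:=a\omega\bar{y}+ah(R+a)\left(\bar{k}a\bar{y}+a\omega\right). \label{eq:tau}
\end{align}
\end{lemma}

\textit{Proof:} \textit{Step 1 (One period).} Let $t<t_{\infty}$ be such that $|\tilde{\theta}|\leq R$ on $[0,t]$. On that interval the current and the held values of $\hat{G}$ are bounded by $B$, so
\begin{align}
|\dot{\tilde{\theta}}|\leq\bar{k}B,\qquad |e|\leq\sigma B+\varepsilon. \label{eq:speed}
\end{align}
Integrate (\ref{eq:loop}) over any $[s,s+T]\subset[0,t]$ and use (\ref{eq:mean}) with $x=\tilde{\theta}(s)$. Since $ka^{2}H^{\ast}/2=-b$,
\begin{align}
&\tilde{\theta}(s+T)=(1-bT)\,\tilde{\theta}(s) \nonumber\\
&\quad+k\int_{s}^{s+T}\!\left[G(\tau,\tilde{\theta}(\tau))-G(\tau,\tilde{\theta}(s))+e(\tau)\right]d\tau. \label{eq:identity}
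\end{align}
By (\ref{eq:bounds}) and (\ref{eq:speed}), the integrand is at most $\Lambda\bar{k}B(\tau-s)+\sigma B+\varepsilon$ in absolute value. By (\ref{eq:r}), the last term of (\ref{eq:identity}) is then at most $bTr$ in absolute value. Therefore
\begin{align}
|\tilde{\theta}(s+T)|-r\leq(1-bT)\left(|\tilde{\theta}(s)|-r\right). \label{eq:contraction}
\end{align}

\textit{Step 2 (Iteration).} Write $t=s_0+nT$ with $n=\lfloor t/T\rfloor$. By (\ref{eq:speed}) and (\ref{eq:r2}),
\begin{align*}
|\tilde{\theta}(s_0)|\leq|\tilde{\theta}(0)|+\bar{k}BT\leq|\tilde{\theta}(0)|+r.
\end{align*}
Applying (\ref{eq:contraction}) $n$ times, starting from $s_0$, gives (\ref{eq:decay}) at time $t$. In particular $|\tilde{\theta}(t)|<R$, so there is no first time at which $|\tilde{\theta}|=R$. Thus (\ref{eq:decay}) and (\ref{eq:speed}) hold on all of $[0,t_{\infty})$.

\textit{Step 3 (Inter-event times).} Between events, the chain rule, (\ref{eq:bounds}) and (\ref{eq:speed}) give
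\begin{align*}
|\dot{e}|=|\partial_tG+\dot{\tilde{\theta}}\,\partial_xG|\leq a\omega(\bar{y}+\Lambda)+\Lambda\bar{k}B=L_e.
\end{align*}
After each event, $|e|$ must grow from $0$ to at least $\varepsilon$ before the next one occurs. Hence $t_{j+1}-t_j\geq\tau^{\ast}$, and $t_{\infty}=+\infty$. \hfill $\blacksquare$

\subsection{Stability Theorem}

The theorem of \cite{ROKJ} is stated in terms of the constants
\begin{align*}
\gamma_e&:=\frac{48}{\lambda}, & \rho_R&:=\sigma a^{2}h+\frac{(1+\sigma)ah}{2}R,\\
\bar{d}&:=a|Q^{\ast}|+\frac{1}{2}ha^{3}, & \kappa_{\Delta}&:=a|Q^{\ast}|+\frac{5}{12}ha^{3},\\
\delta&:=\sigma\bar{d}+\varepsilon, & \kappa&:=\gamma_e\rho_R.
\end{align*}

\begin{theorem}[Theorem 1 of \cite{ROKJ}]\label{thm:main}
Under Assumption~\ref{ass:map}, consider the loop (\ref{eq:loop}), (\ref{eq:trigger}). Let $R,\sigma,\varepsilon>0$ and $\omega$ satisfy
\begin{gather}
\kappa<1,\qquad \gamma_e\delta\leq\frac{(1-\kappa)R}{4}, \label{eq:hyp}\\
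\omega>\omega^{\ast}:=\max\left\{16\pi\bar{k}(\lambda+\rho_R),\ \frac{212\,\bar{k}\kappa_{\Delta}}{(1-\kappa)R}\right\}. \label{eq:omega}
\end{gather}
If $|\theta(0)-\theta^{\ast}|\leq(1-\kappa)R/8$, then the solution is defined on $[0,\infty)$ and, for all $t\geq0$, $|\tilde{\theta}(t)|<R$ and
\begin{align}
|\theta(t)-\theta^{\ast}|&\leq M_{\theta}\exp(-mt/2)+a+\bar{r}, \label{eq:theta}\\
|y(t)-Q^{\ast}|&\leq M_y\exp(-mt)+2h\left(a^{2}+\bar{r}^{2}\right). \label{eq:y}
\end{align}
Here $m:=(1-\kappa^{2})\bar{k}\lambda/8$, $M_{\theta}:=4|\theta(0)-\theta^{\ast}|$, $M_y:=hM_{\theta}^{2}$ and
\begin{align}
\bar{r}\leq\frac{3\gamma_e\delta}{\sqrt{1-\kappa^{2}}}+\mathcal{O}\left(\frac{1}{\omega}\right). \label{eq:rbar}
\end{align}
All inter-event times are at least the constant $\tau^{\ast}>0$ of (\ref{eq:tau}), which excludes Zeno behavior.
\end{theorem}

\textit{Proof:} We take
\begin{align}
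\bar{r}:=\frac{\gamma_e\delta}{16}+\frac{10\,\bar{k}\kappa_{\Delta}}{\omega}, \label{eq:rbar_new}
\end{align}
which satisfies (\ref{eq:rbar}), and check the hypotheses of Lemma~\ref{lem:main}.

Since $24R/a<\kappa<1$, we have $R+a<\frac{25}{24}a$. Hence
\begin{align*}
B\leq a|Q^{\ast}|+\tfrac{5}{8}ha^{3}\leq\tfrac{3}{2}\kappa_{\Delta}\leq\tfrac{3}{2}\bar{d},
\end{align*}
and (\ref{eq:r2}) gives
\begin{align*}
r\leq\frac{3\delta}{\lambda}+\frac{25\pi}{8}\,\frac{\bar{k}\kappa_{\Delta}}{\omega}\leq\bar{r}.
\end{align*}
As $S(0)=0$, we have $\tilde{\theta}(0)=\theta(0)-\theta^{\ast}$. By (\ref{eq:hyp}) and (\ref{eq:omega}),
\begin{align*}
|\tilde{\theta}(0)|+\bar{r}\leq\frac{R}{8}+\frac{R}{64}+\frac{10R}{212}<R,\quad bT=\frac{\pi\bar{k}\lambda}{\omega}<\frac{1}{16}.
\end{align*}

Lemma~\ref{lem:main} now gives global existence, $|\tilde{\theta}|<R$ and the inter-event bound. Since $(1-bT)^{\lfloor t/T\rfloor}\leq\exp(bT-bt)$, it also gives
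\begin{align}
|\tilde{\theta}(t)|\leq\exp\left(\tfrac{1}{16}-bt\right)|\theta(0)-\theta^{\ast}|+\bar{r}. \label{eq:sharp}
\end{align}
This implies (\ref{eq:theta}), because $\exp(1/16)<4$, $b\geq m/2$ and $|\theta-\theta^{\ast}|\leq|\tilde{\theta}|+a$. Finally, (\ref{eq:y}) follows from (\ref{eq:map}), (\ref{eq:theta}) and $(u+v+w)^{2}\leq2u^{2}+4v^{2}+4w^{2}$. \hfill $\blacksquare$

\subsection{Discussion}

\begin{remark}[Why no small-gain argument is needed]
In \cite{ROKJ} two signals are fed back as state-dependent inputs: the term $\frac{1}{2}H^{\ast}S\tilde{\theta}^{2}$ of $\hat{G}$, and the sampling error. At a frozen state the first has zero mean, so it drops out of (\ref{eq:mean}) together with the oscillatory forcing. The second is bounded on the ball by the constant $\sigma B+\varepsilon$, which under (\ref{eq:hyp}) is at most $\frac{3}{2}\delta$. The theorem already allows a residual proportional to $\delta$, so the dependence of $e$ on the state need not be tracked.
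\end{remark}

\begin{remark}[Constants]
The rate $b$ in (\ref{eq:sharp}) is more than eight times the rate $m/2$ in (\ref{eq:theta}). The explicit radius found in the proof of \cite[Theorem~1]{ROKJ} is at least $136\,\delta/\lambda+141\,\bar{k}\kappa_{\Delta}/\omega$, whereas (\ref{eq:rbar_new}) equals $3\delta/\lambda+10\,\bar{k}\kappa_{\Delta}/\omega$. Neither $b$ nor (\ref{eq:rbar_new}) deteriorates as $\kappa\to1$.
\end{remark}

\begin{remark}[Large initial errors]\label{rmk:semiglobal}
The condition $\kappa<1$ restricts Theorem~\ref{thm:main} to $R<a/24$. Lemma~\ref{lem:main} has no such restriction. For fixed $a$, $k$ and any $R>|\tilde{\theta}(0)|$, both $r$ and $bT$ tend to zero as $\sigma$, $\varepsilon$ and $1/\omega$ tend to zero. Practical convergence is therefore semiglobal in these three parameters, as it is in $1/\omega$ for the continuously updated loop \cite{YF}.
\end{remark}

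\section{NUMERICAL EXAMPLE}

We evaluate the bounds for the data $H^{\ast}=4$, $Q^{\ast}=1$, $a=0.2$, $k=-1$ and $|\tilde{\theta}(0)|=1$ of \cite[Sec.~V]{ROKJ}. No choice of $\sigma$, $\varepsilon$ and $\omega$ brings this case under Theorem~\ref{thm:main}, whose hypotheses force $|\tilde{\theta}(0)|<a/192$.

Take $R=1.2$, $\sigma=\varepsilon=0.004$ and $T=0.01$~s. Then $b=0.08$, $B=0.984$ and $r=0.0992+0.06888<0.17$. Lemma~\ref{lem:main} applies and yields
\begin{align*}
|\tilde{\theta}(t)|\leq0.9992^{\lfloor100t\rfloor}+0.17,
\end{align*}
with $\tau^{\ast}\approx5\times10^{-6}$~s. These thresholds and this period are smaller than those simulated in \cite{ROKJ}, which the lemma does not cover.

\section{CONCLUSIONS}

The stability theorem of \cite{ROKJ} follows from the one-period identity (\ref{eq:identity}). The proof uses only the mean of the gradient estimate at a frozen state and bounds on that estimate and its first derivatives. The same bounds give the minimum inter-event time. The small-gain condition serves only to compare constants and is not needed for convergence.

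\end{document}
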